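# Chance-Constrained Control of Linear Gaussian Systems in Quasi-Polynomial Time, Given a Noise Margin: Joint Constraints and Small Violation Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback design under chance constraints is non-convex in the policy, even for linear systems with Gaussian disturbances and convex constraint sets. Existing methods either restrict the feedback or require exponential work. This paper presents a scenario-based predictive controller that competes with all causal policies for the same system under slightly larger noise. The disturbances are additive and Gaussian, and the work is quasi-polynomial for any fixed noise margin.

On a finite horizon, suppose that some policy meets a convex joint chance constraint at level $\varepsilon\le 1/4$ when the noise is multiplied by $1+\gamma$. Then the controller meets the same level on the true system, up to a constraint tolerance $1/s$, with work $\exp(O(\gamma^{-1}\ln^2(s/(\gamma\varepsilon))))$ per step. Here $s$ bounds the dimensions, the horizon, the inputs and the Lipschitz constant of the constraint.

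For stable systems with non-degenerate noise and Lipschitz convex costs, the method extends to a bound $\varepsilon$ on the time-average of constraint violations. With $s$ bounding the size and conditioning of the system, assume $\gamma\ge1/s$ and $\varepsilon\le s^{-C/\gamma}$ for an absolute constant $C$. Then any specification attainable under the larger noise is met, with no tolerance on the constraint and an excess average cost of at most $1/s$. At levels as small as $s^{-1/8}$, the corresponding decision problem is shown to be NP-hard.

## 1 Introduction

Stochastic Model Predictive Control (SMPC) accepts occasional constraint violations in return for a lower cost. Schildbach, Fagiano, Frei and Morari [20] formulated the underlying goal as an optimal control problem: minimize the average cost over all feedback laws, subject to a bound on the share of time spent outside a convex set. Their Scenario-Based MPC (SCMPC) addresses the violation bound for generic distributions, assuming that every scenario program is feasible. It leaves open how close an efficient controller can come to the best feedback law.

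Later schemes regulate the average violation by feedback from past violations [13, 21]. For joint constraints over a whole mission, tractable methods use affine policies with risk allocation [18], scenario approximations [26], or open-loop policies [25]. These methods do not guarantee the performance of the best nonlinear policy. Dynamic programming does optimize over all policies [1, 17], and the maximal safety probability is known to be log-concave in the state [25]. However, gridding the state takes exponential work in its dimension.

Even for convex multi-stage problems, the available bounds are exponential in the state dimension [15], or in the smaller of the horizon and a power of the inverse accuracy [7, 27]. Polynomial and other structured decision rules [2, 11, 22] give finite programs whose optimality is relative to the chosen class. Chance constraints add a further difficulty, because the average of two policies may fail whenever either of them fails.

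This paper shows that, for additive Gaussian noise, both difficulties can be overcome at the price of a small margin in the noise level. There are three main results.

First, a convex joint chance constraint that is attainable at level $\varepsilon\le1/4$ under the larger noise is met in quasi-polynomial time, at the same level and up to a small constraint tolerance (Theorem 10). To the author's knowledge, this is the first guarantee for this problem against all causal policies that is sub-exponential in the dimension, the horizon and the inverse accuracy simultaneously.

Second, the optimal probability of success obeys a sharp dilation inequality. Dividing the noise by $\kappa\ge 1$ turns a probability $\Phi(t)$ into at least $\Phi(\kappa t)$, for every dimension and horizon (Theorem 9).

Third, the average-in-time problem of [20] is solved, relative to the larger noise, for stable systems with non-degenerate Gaussian noise, Lipschitz costs and polynomially small violation levels (Theorem 12). Recursive feasibility is not assumed. Large violation levels are not covered, and Proposition 13 shows that a restriction of this kind is needed. The results concern complexity, and their constants are far from practical.

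The controller plans with an auxiliary input that may push the predicted noise at a quadratic price. This is a discrete form of Fleming's logarithmic transformation [10] and of the Boué–Dupuis formula [6], whose connection with convexity is due to Borell [5]. The proofs also use the inequalities of Talagrand [24] and Ehrhard [9], the smoothing and truncation of Hermite expansions familiar from learning theory [8, 12], and the averaging of staggered plans [16]. Smoothing a policy directly would mix its failing trajectories into its successful ones. The main step here is to condition on success first, to realize that conditioning by a causal auxiliary input, and only then to smooth.

Section 2 states the control problems and Section 3 describes the controller. Section 4 proves the main results. Section 5 gives the hard example, and Section 6 concludes.

## 2 Optimal Control Problem

Consider the system

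$$x_{t+1}=Ax_t+Bu_t+\bar w+\sigma G\xi_t,\qquad x_0=\bar x_0, \tag{1}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb U\subset\mathbb R^m$, and the $\xi_t$ are independent standard normal vectors. The number $\sigma>0$ is the *noise level*, and the true system has $\sigma=1$. A *policy* selects $u_t\in\mathbb U$ as a measurable function of $\xi_0,\dots,\xi_{t-1}$ and of an independent random seed. Throughout, $|\cdot|$ is the Euclidean norm and $\Phi$ is the standard normal distribution function.

**Assumption 1 (Control Problem).** The following hold for a given number $s\ge2$.

(a) The state is measured, $n,m\le s$, and each of $\sum_{j\ge0}\|A^j\|$, $\|B\|$, $\|G\|$, $\|G^{-1}\|$, $|\bar w|$, $|\bar x_0|$ is at most $s$.

(b) The set $\mathbb U$ is non-empty, compact and convex, and $|u|\le s$ on $\mathbb U$.

(c) The state constraint set is $\mathbb X=\{x: g(x)\le0\}$, where $g$ is convex and 1-Lipschitz with $g(0)\le-1/s$.

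(d) The stage cost $\ell(x,u)$ is convex, non-negative and 1-Lipschitz, with $\ell(0,0)\le s$.

A specification $(J,\varepsilon)$ is *attainable at noise level $\sigma$* if some policy for (1) satisfies

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbf E[\ell(x_t,u_t)]\le J,\qquad \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbf P[x_t\notin\mathbb X]\le\varepsilon. \tag{2}$$

This is the optimal control problem of [20] in feasibility form, with history-dependent and randomized policies admitted.

The second problem has a finite horizon $N$ and one joint chance constraint. At stage $i=0,\dots,N-1$, a policy selects $u_i\in\mathbb U_i$ and then observes an independent standard normal vector $\xi_i\in\mathbb R^q$. With $u$ and $\xi$ denoting the stacked sequences, define

$$p(\sigma):=\sup_{\text{policies}}\ \mathbf P\big[h(u,\sigma\xi)\le0\big]. \tag{3}$$

**Assumption 2 (Finite-Horizon Problem).** For a given $s\ge2$, the function $h$ is jointly convex and $s$-Lipschitz. Each $\mathbb U_i\subset\mathbb R^{m_i}$ is non-empty, compact and convex, with $|u_i|\le s$ on $\mathbb U_i$. Moreover, $N,q,m_i\le s$.

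**Remark 3 (Formulations).** The states of a linear system are affine in $(u,\sigma\xi)$. Hence $h=\max_{t\le N}g(x_t)$ gives the maximal safety probability. Including a term $\sum_t\ell(x_t,u_t)-J$ in the maximum adds a cost bound of value-at-risk type. Time-varying dynamics and coloured Gaussian noise are also covered. Stability is not required in (3), but for unstable systems $s$ may grow exponentially with $N$.

**Remark 4 (Noise Margin).** The controller runs at level $1$ and is compared with policies at level $1+\gamma$. For $\bar w=\bar x_0=0$, scaling shows that these correspond to policies for the true system with the tightened sets $\mathbb U/(1+\gamma)$ and $\mathbb X/(1+\gamma)$.

*Work* is the number of real arithmetic operations, normal random draws, projections onto the input sets, and evaluations of a value and subgradient of $h$, $g$ or $\ell$.

## 3 Scenario-Based Model Predictive Control

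This section describes the controller for (3), given a margin $\gamma\in(0,1]$ and an accuracy $\eta\in(0,1/2]$. Set

$$\begin{gathered}\eta_0:=\eta/5,\qquad H:=\ln(1/\eta_0),\qquad L:=2s^2H,\qquad \mu:=\eta_0/s^3,\qquad M:=\lceil 8HL^2/\eta_0^2\rceil,\\ k:=\Big\lceil\frac2\gamma\ln\frac{L(s^2+\sqrt{8H})}{\eta_0}\Big\rceil,\qquad D:=(NMq+1)^k,\qquad K:=\Big\lceil\frac{4N^2L^4D}{\mu^2\eta_0^2}\Big\rceil.\end{gathered} \tag{4}$$

### 3.1 A Convex Program with Auxiliary Inputs

The constraints enter through the penalty

$$f(v,y):=sH\Big(\max\{h(v,y),0\}+s\operatorname{dist}\big(v,\mathbb U_0\times\dots\times\mathbb U_{N-1}\big)\Big),$$

which is convex, non-negative and $L$-Lipschitz.

In the prediction, each disturbance is split into $M$ parts. A *scenario* $\omega$ consists of independent standard normal vectors $\omega_{l,j}\in\mathbb R^q$, for stages $l$ and parts $j=1,\dots,M$, in lexicographic order. Put

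$$(S\omega)_l:=M^{-1/2}\sum_{j=1}^M\omega_{l,j}.$$

Then $S\omega$ is standard normal and $\|S\|=1$.

At stage $i$, the past decisions $v_{<i}$ and disturbances $\xi_{<i}$ are fixed, and the scenario covers the stages $l\ge i$. The *Finite-Horizon Convex Program (FHCP)* is

$$W_i(v_{<i},\xi_{<i}):=\min\ \mathbf E\Big[f(v,y)+\frac12|a|^2+\frac\mu2\sum_{l\ge i}|v_l|^2\Big], \tag{5}$$

where $y_l=\xi_l$ for $l<i$ and $y_l=(S(\omega+a))_l$ for $l\ge i$. The minimum is taken over the following decision rules, for $l\ge i$:

- The planned input $v_l$ is a polynomial of degree at most $k$ in the parts of $\omega$ from stages before $l$. In particular, $v_i$ is a constant.
- The *auxiliary input* $a_{l,j}\in\mathbb R^q$ is a polynomial of degree at most $k$ in the parts of $\omega$ that strictly precede $\omega_{l,j}$.

The auxiliary inputs exist only in the prediction. Set $W_N:=f$. Every $W_i$ is non-negative and $L$-Lipschitz, since this holds for the objective under each fixed choice of rules.

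### 3.2 Solution by Scenarios

Expand $\sqrt\mu\,v_l$ and $a_{l,j}$ in orthonormal Hermite polynomials, of which at most $D$ have degree at most $k$. Collect the coefficients in a vector $c$. Then the objective of (5) is

$$\mathbf E[\Psi(c,\omega)]+\tfrac12|c|^2,$$

where $\Psi(c,\omega):=f(v,y)$ is convex in $c$. It has a unique minimizer $c^\star$, whose first input is denoted by $v_i^\star$. The controller is given in Figure 1.

> At each stage $i=0,\dots,N-1$:
>
> 1. Draw $K$ independent scenarios $\omega^{(1)},\dots,\omega^{(K)}$ and set $c_1:=0$.
> 2. For $r=1,\dots,K$, take a subgradient $d_r$ of $\Psi(\cdot,\omega^{(r)})$ at $c_r$ and set $c_{r+1}:=c_r-(c_r+d_r)/r$.
> 3. Store the first input $v_i$ encoded by $c_{K+1}$.
> 4. Apply the projection $u_i$ of $v_i$ onto $\mathbb U_i$, and observe $\xi_i$.

**Figure 1.** The SCMPC algorithm with auxiliary inputs.

## 4 Problem Structure and Complexity

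Assumption 2 is in force in Sections 4.1–4.3, and Assumption 1 in Section 4.4.

### 4.1 Properties of the Convex Program

Only the first input of the FHCP has to be accurate. The following estimate is standard, see e.g. [19], and is proved in Appendix A.

**Lemma 5 (First Input).** For every history, $\mathbf E|v_i-v_i^\star|\le\eta_0/(NL)$.

The next lemma relates the program to the real system, which has no auxiliary input.

**Lemma 6 (One-Step Inequality).** For every history,

$$\mathbf E_{\xi_i}\Big[e^{-W_{i+1}(v_{<i},v_i^\star,\xi_{<i},\xi_i)}\Big]\ \ge\ e^{-W_i(v_{<i},\xi_{<i})}.$$

*Proof.* Let $\omega_i$ and $a_i$ denote the stage-$i$ parts of the scenario and of the optimal auxiliary input. Put

$$\varphi(\omega_i):=W_{i+1}\big(v_{<i},v_i^\star,\xi_{<i},(S\omega)_i\big).$$

Fixing $\omega_i$ in the later optimal rules leaves polynomials that are admissible at stage $i+1$. Therefore

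$$W_i\ge\mathbf E\big[\varphi(\omega_i+a_i)+\tfrac12|a_i|^2\big].$$

Each $a_{i,j}$ depends only on earlier parts. Thus $\mathbf E[a_i^{\mathsf T}\omega_i]=0$, and $\omega_i\mapsto\omega_i+a_i$ is a triangular bijection with unit Jacobian. A change of variables and Jensen's inequality give

$$\mathbf E\big[e^{-\varphi(\omega_i)}\big]=\mathbf E\big[e^{-\varphi(\omega_i+a_i)-a_i^{\mathsf T}\omega_i-|a_i|^2/2}\big]\ge e^{-W_i}.\qquad\blacksquare$$

To bound $W_0$, two known facts are needed. Let $\Gamma$ denote standard Gaussian measure in any dimension.

The first is Talagrand's inequality in triangular form [24, 4]. If $\Gamma(E)>0$, there is a Borel map $T$, whose $j$-th coordinate depends only on the first $j$ coordinates, such that $T(\omega)$ has law $\Gamma(\cdot\mid E)$ for $\omega\sim\Gamma$ and

$$\mathbf E|T(\omega)-\omega|^2\le2\ln\big(1/\Gamma(E)\big). \tag{6}$$

The second concerns the smoothing operator

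$$(P_\theta F)(\omega):=\mathbf E_{\omega'}\big[F(\theta\omega+\sqrt{1-\theta^2}\,\omega')\big],\qquad \omega'\sim\Gamma,\quad 0<\theta<1.$$

It multiplies the Hermite component of degree $j$ by $\theta^j$. Hence truncating $P_\theta F$ at degree $k$ causes an $L^2$ error of at most $\theta^k\|F\|_{L^2}$. Neither smoothing nor truncation increases the $L^2$ norm or introduces dependence on new coordinates.

**Lemma 7 (Value of the Program).** Let $\sigma=1+\gamma$. If $p(\sigma)\ge\eta_0$, then

$$W_0\le\sigma^2\ln\big(1/p(\sigma)\big)+3\eta_0.$$

*Proof.* Let $\pi$ be a deterministic policy attaining $p:=p(\sigma)$. Its existence follows from recursion (8) below.

*Conditioning.* Apply (6) to $E:=\{\omega:h(\pi(S\omega),\sigma S\omega)\le0\}$, which has measure $p$. Put $b(\omega):=T(\omega)-\omega$ and $u'(\omega):=\pi(ST(\omega))$. Then

$$h\big(u',\sigma S(\omega+b)\big)\le0\quad\text{almost surely},\qquad \mathbf E|b|^2\le2\ln(1/p)\le2H.$$

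By triangularity, $u'_l$ depends only on stages before $l$, and $b_{l,j}$ only on the parts up to and including $\omega_{l,j}$.

*Smoothing.* Let $\theta:=1/\sigma$, $\tilde v:=P_\theta u'$ and $\tilde b:=\sigma P_\theta b$. Since $P_\theta$ maps the function $\omega$ to $\theta\omega$, Jensen's inequality gives $h(\tilde v,S(\omega+\tilde b))\le0$. Also $\tilde v_l\in\mathbb U_l$ by convexity. Hence

$$f\big(\tilde v,S(\omega+\tilde b)\big)=0,\qquad \mathbf E|\tilde b|^2\le2\sigma^2\ln(1/p)\le8H. \tag{7}$$

*Delay.* Put $\tilde a_{l,1}:=0$ and $\tilde a_{l,j+1}:=\tilde b_{l,j}$ for $j<M$. Now $\tilde a_{l,j}$ depends only on strictly earlier parts, and $|\tilde a|\le|\tilde b|$. Only the last part of each stage is lost, so

$$(S\tilde b-S\tilde a)_l=M^{-1/2}\tilde b_{l,M},\qquad \|S\tilde b-S\tilde a\|_{L^2}\le\sqrt{8H/M}.$$

*Truncation.* Let $v$ and $a$ be the truncations of $\tilde v$ and $\tilde a$ at degree $k$. They are admissible in (5). Using $|u'|^2\le s^3$, (7) and (4),

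$$\mathbf E\big[f(v,S(\omega+a))\big]\le L\Big(\theta^k\big(s^2+\sqrt{8H}\big)+\sqrt{8H/M}\Big)\le2\eta_0.$$

Finally, $\frac12\mathbf E|a|^2\le\sigma^2\ln(1/p)$ and $\frac\mu2\mathbf E|v|^2\le\eta_0$. ∎

### 4.2 Dependence on the Noise Level

Ehrhard's inequality [9] states that for convex sets with $\Gamma(Z_1)\ge\Phi(t_1)$ and $\Gamma(Z_2)\ge\Phi(t_2)$, and for $\lambda\in[0,1]$,

$$\Gamma\big(\lambda Z_1+(1-\lambda)Z_2\big)\ge\Phi\big(\lambda t_1+(1-\lambda)t_2\big).$$

It implies the following dilation bound, which goes back to [14, 23]. Negative $t$ will be needed, so a proof is included in Appendix A.

**Lemma 8 (Dilation of a Convex Set).** If $Z$ is closed and convex, $t\in\mathbb R$ and $\Gamma(Z)\ge\Phi(t)$, then $\Gamma(\kappa Z)\ge\Phi(\kappa t)$ for all $\kappa\ge1$.

The set of disturbances on which a feedback policy succeeds need not be convex. Nevertheless, the optimal probability obeys the same bound.

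**Theorem 9 (Dilation under Feedback).** Let Assumption 2 hold, and let $\sigma>0$, $\kappa\ge1$ and $t\in\mathbb R$. If $p(\sigma)\ge\Phi(t)$, then $p(\sigma/\kappa)\ge\Phi(\kappa t)$.

*Proof.* Write $y_i=\sigma\xi_i$, put $p_N^\sigma(u,y):=\mathbf 1[h(u,y)\le0]$, and define

$$p_i^\sigma(u_{<i},y_{<i}):=\max_{u_i\in\mathbb U_i}\mathbf E\big[p_{i+1}^\sigma(u_{\le i},y_{<i},\sigma\xi_i)\big]. \tag{8}$$

By Fatou's lemma and compactness, these functions are upper semicontinuous. The maxima are attained by Borel selections [3, Prop. 7.33]. Thus $p_0^\sigma=p(\sigma)$, and a deterministic optimal policy exists.

The expectation in (8) equals $\Gamma(Z)$ for the closed set

$$Z=Z(u_{\le i},y_{<i}):=\big\{(\xi,\tau)\in\mathbb R^{q+1}:\Phi(\tau)\le p_{i+1}^\sigma(u_{\le i},y_{<i},\sigma\xi)\big\},$$

because $\Phi(\tau)$ is uniform on $(0,1)$ for standard normal $\tau$. Two claims are proved by backward induction:

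(i) The set $\{(u_{<i},y_{<i},t):\Phi(t)\le p_i^\sigma(u_{<i},y_{<i})\}$ is convex.

(ii) For every history and every real $t$, $\Phi(t)\le p_i^\sigma$ implies $\Phi(\kappa t)\le p_i^{\sigma/\kappa}$.

For $i=N$, the set in (i) is $\{h\le0\}\times\mathbb R$, and (ii) is immediate. Suppose both claims hold at $i+1$.

By (i), each set $Z$ is convex. Moreover, the set belonging to a convex combination of two arguments contains the same combination of their sets. Ehrhard's inequality shows that

$$\{(u_{\le i},y_{<i},t):u_i\in\mathbb U_i,\ \Phi(t)\le\Gamma(Z(u_{\le i},y_{<i}))\}$$

is convex. Projecting out $u_i$ proves (i) at stage $i$.

For (ii), take a maximizer $u_i$ in (8), so that $\Gamma(Z)\ge\Phi(t)$. If $(\xi,\tau)\in\kappa Z$, then

$$\Phi(\tau/\kappa)\le p_{i+1}^\sigma(u_{\le i},y_{<i},\sigma\xi/\kappa).$$

By the induction hypothesis, $\Phi(\tau)\le p_{i+1}^{\sigma/\kappa}(u_{\le i},y_{<i},\sigma\xi/\kappa)$. Using the same $u_i$ at level $\sigma/\kappa$ therefore gives $p_i^{\sigma/\kappa}\ge\Gamma(\kappa Z)\ge\Phi(\kappa t)$, by Lemma 8. ∎

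The bound is attained when $h$ is a non-constant affine function of the disturbances alone.

### 4.3 Closed-Loop Properties: Joint Chance Constraint

**Theorem 10.** Let Assumption 2 hold and $\gamma\in(0,1]$. There is an absolute constant $C$ such that the following hold.

(a) For $\eta\in(0,1/2]$, the controller of Figure 1 satisfies

$$\mathbf P\big[h(u,\xi)\le1/s\big]\ge p(1+\gamma)^{(1+\gamma)^2}-\eta,$$

with work at most $\exp(C\gamma^{-1}\ln^2(s/\eta))$ per stage.

(b) Suppose that $0<\varepsilon\le1/4$ and $p(1+\gamma)\ge1-\varepsilon$. Then the controller, run with margin $\gamma/16$ and accuracy $\gamma\varepsilon^2/10$, satisfies

$$\mathbf P\big[h(u,\xi)>1/s\big]\le\varepsilon^{1+\gamma/4},$$

with work at most $\exp(C\gamma^{-1}\ln^2(s/(\gamma\varepsilon)))$ per stage.

*Proof.* (a) The probability bound is trivial if $p(1+\gamma)<\eta_0$, so assume otherwise. The functions $e^{-W_i}$ are $L$-Lipschitz, and $\xi_i$ is independent of the scenarios drawn up to stage $i$. Lemmas 5 and 6 therefore give, along the closed loop,

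$$\mathbf E[e^{-W_{i+1}}]\ge\mathbf E[e^{-W_i}]-\eta_0/N.$$

Summing over $i$ and applying Lemma 7,

$$\mathbf E\big[e^{-f(v,\xi)}\big]\ge e^{-W_0}-\eta_0\ge p(1+\gamma)^{(1+\gamma)^2}-4\eta_0.$$

Since $u$ is the projection of $v$, the Lipschitz property of $h$ gives $f(v,\xi)\ge sH\,h(u,\xi)$. Hence

$$e^{-f(v,\xi)}\le\mathbf 1[h(u,\xi)\le1/s]+\eta_0,$$

which proves the bound. The work is polynomial in $s$, $M$, $k$, $D$ and $K$. By (4), $k=O(\gamma^{-1}\ln(s/\eta))$ and $\ln K=O(k\ln(s/\eta))$, as required.

(b) Put $\sigma_1:=1+\gamma/16$, $\kappa:=(1+\gamma)/\sigma_1\ge1+7\gamma/8$ and $t:=\Phi^{-1}(1-\varepsilon)$. The function $\tau\mapsto\ln(2\Phi(-\tau))$ is concave and vanishes at zero. Together with Theorem 9, this gives

$$1-p(\sigma_1)\le\Phi(-\kappa t)\le\varepsilon(2\varepsilon)^{\kappa-1}\le2^{-3\gamma/8}\varepsilon^{1+\gamma/4}.$$

The last step uses $2\varepsilon\le\sqrt\varepsilon$ and $2\varepsilon\le1/2$. By (a) and Bernoulli's inequality, the failure probability is at most

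$$\sigma_1^2\,2^{-3\gamma/8}\varepsilon^{1+\gamma/4}+\gamma\varepsilon^2/10.$$

The claim follows from $\sigma_1^2\,2^{-3\gamma/8}\le e^{-\gamma/8}\le1-\gamma/10$. ∎

### 4.4 Closed-Loop Properties: Average-in-Time Constraint

A *plan* of length $N$ consists of a freely chosen, possibly random, initial state $z_0$ and causal inputs $v_0,\dots,v_{N-1}\in\mathbb U$. Its states $z_1,\dots,z_N$ follow the dynamics (1).

Plans are joined by *overlapping*, as in [16]. At every integer time $\tau$, a copy $(z^\tau,v^\tau)$ is started with an independent seed and is driven by $\xi_\tau,\xi_{\tau+1},\dots$. Disturbances at negative times are simulated. Define

$$\bar z_t:=\frac1N\sum_{i<N}z_i^{t-i},\qquad \bar u_t:=\frac1N\sum_{i<N}v_i^{t-i}\in\mathbb U.$$

**Lemma 11 (Overlapping).** If $x_t$ follows the dynamics (1) with inputs $\bar u_t$, at the noise level of the plan, then

$$x_t-\bar z_t=A^t(x_0-\bar z_0)+\frac1N\sum_{j=1}^tA^{t-j}\big(z_N^{j-N}-z_0^j\big).$$

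*Proof.* Averaging the dynamics of the $N$ active copies gives

$$\bar z_{t+1}=A\bar z_t+B\bar u_t+\bar w+\sigma G\xi_t+(z_0^{t+1}-z_N^{t+1-N})/N.$$

Subtract this from (1) and iterate. ∎

Overlapping multiplies the violation probability by a polynomial factor. For small $\varepsilon$, the gain in the exponent in Theorem 10(b) pays for this loss.

**Theorem 12.** There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let $1/s\le\gamma\le1$ and $0<\varepsilon\le s^{-C/\gamma}$, and suppose that $(J,\varepsilon)$ is attainable at noise level $1+\gamma$.

Then a controller, constructed from the problem data and $(s,\gamma,J,\varepsilon)$, achieves on the true system

$$\mathbf E[\ell(x_t,u_t)]\le J+\frac1s,\qquad \mathbf P[x_t\notin\mathbb X]\le\varepsilon\qquad\text{for all }t\ge\big(s\ln(1/\varepsilon)\big)^C. \tag{9}$$

Moreover, almost surely,

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\ell(x_t,u_t)\le J+\frac1s,\qquad\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbf 1[x_t\notin\mathbb X]\le\varepsilon. \tag{10}$$

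Its inputs lie in $\mathbb U$. Its work per step, including initialization, is at most $\exp(C\gamma^{-1}\ln^2(1/\varepsilon))$.

*Proof.* Let $\nu:=\lceil2\ln(1/\varepsilon)\rceil$ and $\|Y\|_\nu:=(\mathbf E|Y|^\nu)^{1/\nu}$. Define

$$\begin{gathered}R_j:=4s^2\sqrt\nu\,(2s)^j,\qquad r:=\frac1{128s^3R_1},\qquad N_1:=\lceil R_3/r\rceil,\qquad Q:=\lceil\nu R_3^2/r^2\rceil,\\ N_2:=QN_1,\qquad\varepsilon':=3N_1N_2\varepsilon,\qquad\varepsilon'':=(\varepsilon')^{1+\gamma/8}.\end{gathered}$$

For $C$ large enough,

$$2R_1\sqrt\varepsilon\le\frac1{8s},\qquad\varepsilon'\le\frac14,\qquad N_2\varepsilon''+\varepsilon^2\le\varepsilon,\qquad R_4\sqrt{\varepsilon''}\le r. \tag{11}$$

Indeed, all four follow from $(s\nu)^{C_0}\varepsilon^{\gamma/8}\le1$ for a suitable absolute $C_0$. This in turn follows from $\varepsilon\le s^{-C/\gamma}$, because $\nu\le3\ln(1/\varepsilon)\le48C_0s\,\varepsilon^{-\gamma/(16C_0)}$.

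Two estimates are used repeatedly. Since $\|\xi_t\|_\nu\le\sqrt{s\nu}$, every trajectory with inputs in $\mathbb U$ and noise level at most $2$ satisfies

$$\|z_0\|_\nu\le R_j\quad\Longrightarrow\quad\|z_i\|_\nu\le sR_j+sR_0\le R_{j+1}\quad\text{for all }i. \tag{12}$$

By Markov's inequality, for $R>0$,

$$\|Y\|_\nu\le R\quad\Longrightarrow\quad\mathbf P[|Y|>2sR]\le\varepsilon^2. \tag{13}$$

*Step 1: a margin in the state constraint.* Let $(x'_t,u'_t)$ attain (2) at level $1+\gamma$. By (12), $\|x'_t\|_\nu\le R_1$. Along a subsequence, the time-averages of $(\mathbf Ex'_t,\mathbf Eu'_t)$ converge to a pair $(x^\circ,u^\circ)$ with

$$x^\circ=Ax^\circ+Bu^\circ+\bar w,\qquad u^\circ\in\mathbb U,\qquad|x^\circ|\le R_1,\qquad\ell(x^\circ,u^\circ)\le J.$$

Consider any half-space $\{x:e^{\mathsf T}(x-x^\circ)\le d\}$ containing $\mathbb X$, with $|e|=1$, and put $Y_t:=e^{\mathsf T}(x'_t-x^\circ)$. For $t\ge1$, $Y_t$ is conditionally Gaussian given the past, with standard deviation at least $1/s$. Thus $\mathbf E|Y_t|\ge3/(4s)$. On the other hand,

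$$\tfrac12(|Y_t|+Y_t)\le\max\{d,0\}+|Y_t|\,\mathbf 1[x'_t\notin\mathbb X].$$

Take expectations and average along the subsequence, where the average of $\mathbf EY_t$ tends to zero. The Cauchy–Schwarz inequality gives $3/(8s)\le\max\{d,0\}+2R_1\sqrt\varepsilon$, so $d\ge1/(4s)$ by (11).

Hence $\mathbb X$ contains the ball of radius $1/(4s)$ around $x^\circ$. It follows that $x^\circ$ is a convex combination of the origin and a point of $\mathbb X$, with weight at least $1/(8sR_1)$ on the origin. Therefore $g(x^\circ)\le-1/(8s^2R_1)$.

Let $\lambda:=(1+\gamma/2)/(1+\gamma)$, so that $1-\lambda\ge1/(4s)$. The pairs

$$\lambda(x'_t,u'_t)+(1-\lambda)(x^\circ,u^\circ)$$

form a causal trajectory at noise level $1+\gamma/2$, with long-run average expected cost at most $J$. Its state satisfies $g\le-4r$ whenever $x'_t\in\mathbb X$.

*Step 2: a short plan.* Simulate this trajectory on independent noise up to a uniformly random time in $\{0,\dots,T-1\}$, and use its next $N_1$ steps as a plan. For $T$ large enough, this plan satisfies

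$$\frac1{N_1}\sum_{i<N_1}\mathbf P[g(z_i)>-4r]\le2\varepsilon,\qquad\frac1{N_1}\sum_{i<N_1}\mathbf E[\ell(z_i,v_i)]\le J+r,\qquad\|z_i\|_\nu\le R_1.$$

*Step 3: a long plan whose cost bound holds with high probability.* Overlap the short plan. Let $\hat z_t$ start at $\bar z_0$ and follow the inputs $\bar u_t$ for $N_2$ steps, still at level $1+\gamma/2$. Lemma 11 gives $\|\hat z_t-\bar z_t\|_\nu\le R_2/N_1$. By (13), convexity of $g$ and a union bound,

$$|\hat z_t-\bar z_t|\le r,\qquad g(\bar z_t)\le-4r\qquad\text{for all }t<N_2,$$

except with probability $N_2(\varepsilon^2+2N_1\varepsilon)$.

Let $F_\tau$ be the average stage cost of the copy started at $\tau$. Since $\ell$ is convex and non-negative,

$$\sum_{t<N_2}\ell(\bar z_t,\bar u_t)\le\sum_{\tau=-N_1}^{N_2-1}F_\tau.$$

As $\|F_\tau\|_\nu\le R_2$, all these $F_\tau$ are at most $R_3$, except with probability $2N_2\varepsilon^2$.

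The variables $\min\{F_\tau,R_3\}$ have a common mean $\bar F\le\min\{J+r,R_3\}$. Each residue class modulo $N_1$ contains $Q+1$ of them, and those are independent. By Hoeffding's inequality, every class has average at most $\bar F+r$, except with probability $N_1\varepsilon^2$. On these events,

$$\frac1{N_2}\sum_{t<N_2}\ell(\bar z_t,\bar u_t)\le\Big(1+\frac1Q\Big)(\bar F+r)\le J+3r.$$

Finally, $|\hat z_0|\le R_2$ except with probability $\varepsilon^2$. In the exceptional case, replace $\hat z_0$ by zero and count a failure. The exceptional probabilities sum to at most $\varepsilon'$. Thus there is a plan of length $N_2$ at level $1+\gamma/2$, with $|z_0|\le R_2$, for which

$$h:=\max\Big\{\max_{i<N_2}g(z_i)+3r,\ \ \frac1{N_2}\sum_{i<N_2}\ell(z_i,v_i)-J-4r\Big\}\le0 \tag{14}$$

holds with probability at least $1-\varepsilon'$.

*Step 4: a computable plan.* Steps 1–3 only establish existence. Now regard $z_0$, restricted to the ball of radius $R_2$, as part of the first decision. The function $h$ in (14) is convex and $4s^2$-Lipschitz in the decisions and disturbances. Assumption 2 holds with size $N_2\ge1/r$.

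Theorem 10(b), with $\gamma/2$ and $\varepsilon'$, yields a computable plan at noise level $1$ such that, except with probability $\varepsilon''$,

$$\max_{i<N_2}g(z_i)\le-2r,\qquad\frac1{N_2}\sum_{i<N_2}\ell(z_i,v_i)\le J+5r. \tag{15}$$

By (12), its states satisfy $\|z_i\|_\nu\le R_3$.

*Step 5: the controller.* Overlap this plan and apply $u_t:=\bar u_t$ to the true system. The disturbances are recovered from the measured states, since $G$ is invertible. Each step advances $N_2$ copies, and the initialization requires at most $N_2^2$ stages of Figure 1. As $N_2$ is polynomial in $s\nu$ and $s\le1/\varepsilon$, the work bound follows.

Some $j\le t$ has $\|A^j\|\le s/(t+1)$, so $\|A^t\|\le s^2/(t+1)$. For $t\ge N_2$, Lemma 11 therefore gives

$$\|x_t-\bar z_t\|_\nu\le4s^2R_3/N_2\le r/(2s).$$

By (13), (15) and (11),

$$\mathbf P[g(x_t)>-r]\le N_2\varepsilon''+\varepsilon^2\le\varepsilon.$$

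All copies have the same law, and the average stage cost of a copy has $L^2$ norm at most $R_4$. Convexity of $\ell$ and the Cauchy–Schwarz inequality give

$$\mathbf E[\ell(x_t,u_t)]\le r+(J+5r)+R_4\sqrt{\varepsilon''}\le J+7r\le J+1/s.$$

This proves (9).

For (10), note that $\bar u_t$ is a time-invariant function of finitely many recent disturbances and seeds. Hence

$$\tilde x_t:=\sum_{j\ge0}A^j\big(B\bar u_{t-1-j}+\bar w+G\xi_{t-1-j}\big)$$

makes $(\tilde x_t,\bar u_t)$ stationary and ergodic. Moreover, $x_t-\tilde x_t=A^t(\bar x_0-\tilde x_0)$ tends to zero almost surely and in $L^1$. The bounds above imply $\mathbf P[g(\tilde x_0)>-r/2]\le\varepsilon$ and $\mathbf E[\ell(\tilde x_0,\bar u_0)]\le J+1/s$. For all large $t$, $x_t\notin\mathbb X$ implies $g(\tilde x_t)>-r/2$. The ergodic theorem now yields (10). ∎

## 5 An Example with Larger Violation Levels

When more violations are allowed, choosing the times at which to commit them becomes a combinatorial problem. A noise margin does not remove this difficulty.

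**Proposition 13.** Consider instances satisfying Assumption 1, with polyhedral $\mathbb U$ and $\mathbb X$, $\ell=0$ and $1/s\le\varepsilon\le s^{-1/8}$. It is NP-hard to distinguish the following cases.

(i) The specification $(0,\varepsilon)$ is attainable at noise level $2$.

(ii) At noise level $1$, every policy has an expected share of violations of at least $\varepsilon+1/s$ in every window of a given length at most $s$ that starts after time $s$.

*Proof.* The reduction is from Vertex Cover. Take a graph on the vertices $1,\dots,b$, with $b$ sufficiently large, and a target size $1\le c<b$. Put $P:=4b^2$, $s:=P^4$ and $\varepsilon:=c/P+1/s$. Then $\varepsilon\le1/(2b)=s^{-1/8}$.

The input is $u=(\alpha,\beta)\in[0,1]\times[0,1]^b$, subject to $\beta_i+\beta_j\ge\alpha$ for every edge $\{i,j\}$. The state is a shift register holding the last $P$ inputs, and $G=I/s$. With tildes marking the stored noisy values, let

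$$g(x_t):=\max\Big\{\frac1P\Big(\frac12-\sum_{i=1}^P\tilde\alpha_{t-i}\Big),\ \ \max_{j\le b}\tilde\beta_{t-j,j}-\frac1{16P}\Big\}.$$

Assumption 1 holds once the origin is moved to the state with all $\tilde\alpha=1$ and all $\tilde\beta=0$.

For $t\ge P$ and $\sigma\le2$, each storage error is a centred Gaussian variable with standard deviation at most $2P^{-7/2}$. Call time $t$ *regular* if all storage errors are at most $1/(32P)$ in absolute value. Each such time is regular with probability at least $1-1/s$.

Suppose a cover of size at most $c$ exists. Once every $P$ steps, apply $\alpha=1$ with $\beta$ the indicator of the cover, and apply zero otherwise. At most $c$ regular times per period are violations, so (i) holds.

Suppose instead that every cover has more than $c$ vertices. Consider a window of $P+2b$ regular times starting at $t$. If the times $t+P,\dots,t+P+b-1$ are all violations, the window contains at least $b\ge c+1$ violations.

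Otherwise the constraint holds at one of these times. Then one of the $P$ preceding inputs, at a time $\tau$, has $\alpha_\tau\ge1/(4P)$. The vertices with $\beta_{\tau,j}\ge1/(8P)$ form a cover, and each of them causes a violation at time $\tau+j$ inside the window. Again there are at least $c+1$ violations.

The expected share of violations in any such window is therefore at least

$$\frac{c+1}{P+2b}-\frac{2P}s\ge\frac cP+\frac1{4P}-\frac{2P}s\ge\varepsilon+\frac1s.$$

This is (ii). ∎

A controller satisfying (9) on these instances would distinguish the two cases by simulation. Hence Theorem 12 cannot be extended to all $\varepsilon\le s^{-1/8}$, even for $\gamma=1$, unless NP has randomized quasi-polynomial algorithms.

## 6 Conclusion

For linear systems with additive Gaussian noise, any fixed noise margin allows a scenario-based controller to match every causal policy on a convex joint chance constraint of level at most $1/4$. The work is quasi-polynomial, and the constraint holds up to a prescribed tolerance. For stable systems with non-degenerate noise and Lipschitz costs, the method also meets average-in-time specifications at polynomially small violation levels. For a fixed margin, the levels covered by this result and the levels shown to be NP-hard are both inverse powers of the problem size. The exact exponent, and extensions to non-Gaussian or multiplicative uncertainty, remain open.

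## A Proof of Lemmas 5 and 8

### Proof of Lemma 5

Let $\chi_\alpha$ be the orthonormal Hermite polynomials of degree at most $k$. Since $\mu\le1$ and $\|S\|=1$, every subgradient of $\Psi(\cdot,\omega)$ has squared norm at most $(L^2/\mu)\sum_\alpha\chi_\alpha(\omega)^2$. Thus $\mathbf E|d_r|^2\le V:=L^2D/\mu$.

The iteration gives $c_{r+1}=-(d_1+\dots+d_r)/r$, so $\mathbf E|c_r+d_r|^2\le4V$. Given $c_r$, the mean of $c_r+d_r$ is a subgradient of the 1-strongly convex objective. Hence $e_r:=\mathbf E|c_r-c^\star|^2$ satisfies

$$e_{r+1}\le(1-2/r)e_r+4V/r^2.$$

This gives $e_2\le4V$ and, by induction, $e_{r+1}\le4V/r$. Since $\sqrt\mu\,v_i$ is a block of the coefficient vector, (4) yields

$$\mathbf E|v_i-v_i^\star|\le\sqrt{\frac{4V}{\mu K}}=\frac{2L\sqrt D}{\mu\sqrt K}\le\frac{\eta_0}{NL}.\qquad\blacksquare$$

### Proof of Lemma 8

The claim is trivial if $Z$ is the whole space. Otherwise $\psi(r):=\Phi^{-1}(\Gamma(rZ))$ is finite for $r>0$, and it is concave by Ehrhard's inequality.

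Let $d$ be the signed distance from the origin to the boundary of $Z$, positive when the origin is interior. Then $Z$ lies in a half-space of measure $\Phi(d)$, so $\psi(1)\le d$.

Next, $\liminf_{r\to\infty}\psi(r)/r\ge d$. If $d>0$, then $rZ$ contains the centred ball of radius $rd$, whose complement has measure $\exp(-(1+o(1))r^2d^2/2)$. If $d\le0$, take an interior point $z$ of $Z$. For large $r$, the set $rZ$ contains the unit ball around $rz$, which has measure $\exp(-(1+o(1))r^2|z|^2/2)$. The lower limit is thus at least $-|z|$, and $|z|$ can be taken arbitrarily close to $-d$.

By concavity, every chord of $\psi$ has slope at least $d$. Therefore

$$\psi(\kappa)\ge\psi(1)+(\kappa-1)d\ge\kappa\psi(1)\ge\kappa t.\qquad\blacksquare$$
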